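# The value of shared sparsity in high dimensional two-sample testing

Claude

*Autonomous unpublished manuscript*

**Summary.** Optimality theory for two-sample tests concerns the sparsity of the difference between two parameters. We ask how much is gained when the parameters themselves are sparse, and find the exact detection boundary for normal means and for high dimensional regression. Suppose that $s$ of the $p$ coordinates are active and that $k\ll\sqrt p$ of them differ between the groups, without changing sign. On the logarithmic scale, the one-sample boundary is attainable if and only if $s\le\max(\sqrt p,k^2)$. This halves the sample size that any translation invariant test needs. For larger $s$ the boundary passes through several new phases, and some gain remains for every polynomial degree of sparsity. One data splitting test attains the boundary adaptively and controls type I error in finite samples, without sparsity or beta-min conditions. For normal means we also show that the restricted likelihood ratio test with threshold screening misses the boundary, although the non-nested part of its active sets suffices to attain it.

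*Keywords*: Data splitting; Detection boundary; Differential regression; Minimax testing; Non-nested hypotheses; Sparsity

## 1. Introduction

Two groups of $n$ observations follow the same model, with parameters $\theta^{(1)},\theta^{(2)}\in\mathbb R^p$. The problem is to test

$$H_0:\theta^{(1)}=\theta^{(2)}\quad\text{against}\quad H_A:\theta^{(1)}\ne\theta^{(2)}.\tag{1}$$

Städler and Mukherjee (2017) built a test from three estimated active sets, one for each group and one for the pooled data. Their statistic therefore uses the sparsity of each parameter, although problem (1) concerns only the difference. This raises a question. Can sparsity of the structure that the groups have in common make their differences easier to detect, and by how much?

Our answer has three elements.

(a) *The exact boundary.* We determine the minimax detection boundary as a function of two sparsity levels, that of the parameters and that of their difference (theorem 1 and corollary 1).

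(b) *An optimal test.* A single procedure attains the boundary without knowledge of either sparsity level or of the signal strength. It uses sparsity only for power, and its level is guaranteed under every null distribution (proposition 1).

(c) *The role of non-nestedness.* For signals that are present in one group only, it suffices to test the coordinates that are selected individually but not in the pooled data (proposition 2). The restricted likelihood ratio itself can be masked by shared signals (proposition 3).

The one-sample boundary for sparse means is due to Ingster (1997) and Donoho and Jin (2004). Ingster *et al.* (2010) and Arias-Castro *et al.* (2011) extended it to regression. For two samples, Cai *et al.* (2014), Chen *et al.* (2019) and Donoho and Kipnis (2022) studied sparse differences. For normal means with an unrestricted common part, the sharp boundary is twice the one-sample boundary. For two-sample regression, Charbonnier *et al.* (2015), Xia *et al.* (2018) and Gao and Wang (2022) obtained optimal rates, which do not resolve the constants at issue here.

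The idea of using the pooled statistic as side information is not ours. Liu (2014), Cai *et al.* (2019) and Xia *et al.* (2020) developed it for false discovery rate control. To our knowledge, its limits for the global problem (1) have not been determined. Our Hellinger calculation follows the theory of sparse mixtures (Cai and Wu, 2014; Kotekal, 2022). What must be added is the least favourable shared structure, and a way of transferring it to regression with $p>n$.

## 2. Methodology

### 2.1. Preliminaries

We consider two models for an observation $Z$.

* **Model M (means):** $Z=Y\sim N_p(\theta,I)$.
* **Model R (regression):** $Z=(Y,X)$ with $Y=X^{\mathrm T}\theta+\varepsilon$, where $X\sim N_p(0,\Sigma)$ and $\varepsilon\sim N(0,1)$ are independent.

In model R, the matrix $\Omega=\Sigma^{-1}$ is unknown and common to the groups. For a given constant $C_0$, it has eigenvalues in $[1/C_0,C_0]$ and at most $C_0$ non-zero entries per row. This includes the autoregressive design simulated by Städler and Mukherjee (2017). In model M we put $\Omega=\Sigma=I$.

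Write $\lambda=\sqrt{2\log p}$ and $\Delta=\theta^{(1)}-\theta^{(2)}$. The standardized sums and differences are

$$\sigma_j=\sqrt{\frac{n}{2\Omega_{jj}}}\,(\theta^{(1)}_j+\theta^{(2)}_j),\qquad \delta_j=\sqrt{\frac{n}{2\Omega_{jj}}}\,\Delta_j .$$

### 2.2. The procedure

Put $G=\max(3,\lceil\log\log p\rceil)$ and $m=\lfloor n/G\rfloor$.

(a) *Data splitting.* Divide each group $g=1,2$ into a pilot part of size $m$, a screening part of size $n-2m$ and a testing part of size $m$.

(b) *Pilot estimation.* In model R, compute lasso estimates $\hat\theta^{(g)}$ and the estimate $\hat\Omega$ of Cai *et al.* (2011). Following the debiasing idea of Zhang and Zhang (2014), set

$$\psi(Z;\vartheta)=\vartheta+\hat\Omega X(Y-X^{\mathrm T}\vartheta).$$

In model M, set $\hat\theta^{(g)}=0$, $\hat\Omega=I$ and $\psi(Z;\vartheta)=Y$.

(c) *Screening.* Let $U^{(g)}$ be $\sqrt n$ times the average of $\psi(Z;\hat\theta^{(g)})$ over the screening part of group $g$. Define

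$$S_j=\frac{U^{(1)}_j+U^{(2)}_j}{(2\hat\Omega_{jj})^{1/2}},\qquad D_j=\frac{U^{(1)}_j-U^{(2)}_j}{(2\hat\Omega_{jj})^{1/2}},$$

$$J(x,y)=\{j:|S_j|\ge x\lambda,\ |D_j|\ge y\lambda\}.$$

The family $\mathcal J$ consists of the sets $J(x,y)$ with $x,y\in\{0,1/G,\dots,1\}$, together with the union $J_0$ of the supports of $\hat\theta^{(1)}$ and $\hat\theta^{(2)}$.

(d) *Testing.* Pair the testing observations and put $V_i=\psi(Z_i^{(1)};\hat\theta^{(1)})-\psi(Z_i^{(2)};\hat\theta^{(1)})$. With the convention $0/0=0$, let

$$T_J=\frac{\sum_{i<l}H^J_{il}}{\{\sum_{i<l}(H^J_{il})^2\}^{1/2}},\qquad H^J_{il}=\sum_{j\in J}V_{ij}V_{lj}.$$

Reject $H_0$ if

$$\max_{J\in\mathcal J}T_J\ge(|\mathcal J|/\alpha)^{1/2}.\tag{2}$$

The numerator of $T_J$ is a U-statistic of the type used by Chen and Qin (2010). Calibration through a conditional second moment is as in Kim *et al.* (2022).

### 2.3. Type I error

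**Proposition 1.** If all observations are independent and have the same distribution, of any form, then test (2) rejects with probability at most $\alpha$.

*Proof.* Given the pilot and screening data, the $V_i$ are independent and symmetric. Condition further on each $V_i$ up to its sign. The denominator of $T_J$ is then fixed, and the terms of its numerator are centred and uncorrelated. Hence $E(T_J^2)\le1$. Apply Markov's inequality and a union bound. ∎

The same argument shows that the exact permutation test of $\max_JT_J$, which swaps labels within testing pairs, rejects whenever test (2) does. Our power results therefore hold for that test too.

## 3. Theory

### 3.1. Set-up and assumptions

Limits are taken as $p\to\infty$. We assume the following.

* **(A1)** $s=p^{1-\gamma+o(1)}\le p$ and $k=p^{1-\beta+o(1)}$, where $\frac12<\beta<1$ and $0\le\gamma<\beta$.
* **(A2)** In model M, $n\ge\log p$. In model R, $s\log^2p=o(n)$ and $k\log p=o(\sqrt n)$.

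For every $\gamma>0$, assumption (A2) allows $n$ to be polynomially smaller than $p$.

Let $\Theta$ be the set of pairs $(\theta^{(1)},\theta^{(2)})$ whose supports have a union of size at most $s$. Let $\Theta_0\subset\Theta$ consist of the pairs that satisfy $H_0$. For constants $a\ge0$ and $b>0$, let $\Theta(a,b)\subset\Theta$ consist of the pairs for which at least $k$ coordinates satisfy

$$|\sigma_j|\ge a\lambda,\qquad|\delta_j|\ge b\lambda.\tag{3}$$

The other active coordinates are arbitrary. The *risk* of a test against a class of alternatives is its largest type I error over $\Theta_0$ plus its largest type II error over that class.

### 3.2. Main result

Define

$$B(a,b,\gamma)=\max_{\substack{x,y\ge0,\ x^2\le\gamma\\ x^2+y^2\le1}}\left\{\frac{1+x^2+y^2}{2}-(x-a)_+^2-(y-b)_+^2\right\}.\tag{4}$$

**Theorem 1.** Consider model M or model R under assumptions (A1) and (A2).

(i) If $\beta<B(a,b,\gamma)$, the power of test (2) tends to 1 uniformly over $\Theta(a,b)$, for every fixed $\alpha\in(0,1)$.

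(ii) If $\beta>B(a,b,\gamma)$, every test has risk at least $1-o(1)$ against $\Theta(a,b)$. This holds even if $\Omega$ is known and condition (3) is replaced by $\sigma_j=a\lambda$, $\delta_j=b\lambda$.

The proofs are in Appendices A and B. Shared sparsity enters formula (4) only through the constraint $x^2\le\gamma$. Raising the pooled threshold $x\lambda$ removes inactive coordinates, and this helps until about $s$ of them remain. Beyond that point, shared signals can take their place.

### 3.3. Differences without a change of sign

Let $\mathcal C(r)\subset\Theta$ consist of the pairs for which at least $k$ coordinates satisfy

$$\theta^{(1)}_j\theta^{(2)}_j\ge0,\qquad|\Delta_j|\ge(2r\,\Omega_{jj}\log p/n)^{1/2}.$$

This covers effects that appear, disappear, strengthen or weaken. The one-sample boundary of Ingster (1997), which corresponds to knowing $\theta^{(2)}$, is

$$\rho(\beta)=\begin{cases}\beta-\frac12,&\beta\le\frac34,\\[2pt](1-\sqrt{1-\beta})^2,&\beta>\frac34.\end{cases}$$

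For $\gamma\ge\frac12$ put $\rho(\beta,\gamma)=\rho(\beta)$. For $\gamma<\frac12$ define $\rho(\beta,\gamma)$ by Table 1, where $\kappa=\frac12+\sqrt{\gamma(1-\gamma)}$ and

$$(\beta_1,\beta_2)=\begin{cases}\big((1+3\gamma)/2,\ (3+\gamma)/4\big),&\gamma\le\frac15,\\[2pt](\kappa-\gamma/2,\ 2\kappa-1),&\gamma\ge\frac15.\end{cases}$$

**Table 1.** The detection boundary for $\gamma<\frac12$

| Range | $\rho(\beta,\gamma)$ |
|---|---|
| $\frac12<\beta\le(1+\gamma)/2$ | $\beta-\frac12$ |
| $(1+\gamma)/2<\beta\le\beta_1$ | $(2\beta-1+\gamma)^2/(8\gamma)$ |
| $\beta_1<\beta\le\beta_2$, $\gamma<\frac15$ | $2\beta-1-\gamma$ |
| $\beta_1<\beta\le\beta_2$, $\gamma>\frac15$ | $(\sqrt\kappa-\sqrt{\kappa-\beta})^2$ |
| $\beta_2<\beta<1$ | $2(\sqrt{1-\gamma}-\sqrt{1-\beta})^2$ |

Call a test *translation invariant* if its rejection probability depends on $(\theta^{(1)},\theta^{(2)})$ only through $\Delta$. Examples are tests based on the difference of sample means and the complementary sketching tests of Gao and Wang (2022).

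**Corollary 1.** Under the assumptions of theorem 1, the following statements hold.

(a) If $r>\rho(\beta,\gamma)$, test (2) has power tending to 1 uniformly over $\mathcal C(r)$. If $r<\rho(\beta,\gamma)$, every test has risk at least $1-o(1)$ against $\mathcal C(r)$.

(b) If $r<2\rho(\beta)$, every translation invariant test has risk at least $1-o(1)$ against $\mathcal C(r)$, whatever the value of $\gamma$.

(c) We have $\rho(\beta,\gamma)=\rho(\beta)$ if and only if $\gamma\ge\min(\frac12,2\beta-1)$. We have $\rho(\beta,\gamma)<2\rho(\beta)$ if and only if $\gamma>0$.

*Proof.* Put $a=\sqrt{r/2}$. Then $\mathcal C(r)\subset\Theta(a,a)$, and $\mathcal C(r)$ contains the alternatives with exact values in theorem 1, part (ii). It therefore suffices to compute $B(a,a,\gamma)$.

The function $h(u)=u/2-(\sqrt u-a)_+^2$ is concave, with its maximum at $u=4a^2$, and

$$B(a,a,\gamma)=\tfrac12+\max\{h(u)+h(w):u,w\ge0,\ u\le\gamma,\ u+w\le1\}.$$

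Moving $u$ and $w$ towards each other, with their sum fixed, cannot decrease the objective. With $\bar\gamma=\min(\gamma,\frac12)$, we may thus take $u\le\bar\gamma$ and $w\le1-\bar\gamma$. This gives

$$B(a,a,\gamma)=\tfrac12+h\{\min(4a^2,\bar\gamma)\}+h\{\min(4a^2,1-\bar\gamma)\}.\tag{5}$$

Expression (5) increases strictly in $a$ until it reaches 1. Before that, its form changes at $a^2=\bar\gamma/4$, $\bar\gamma$ and $(1-\bar\gamma)/4$. Equating it to $\beta$ on each interval gives $r=\rho(\beta,\gamma)$, which proves part (a).

For part (b), take a pair in $\Theta(0,a)$. Subtract $\theta^{(2)}_j$ from both parameters at the coordinates that satisfy condition (3). The result is in $\mathcal C(r)$ and has the same $\Delta$. Now apply theorem 1, part (ii), noting that $B(0,a,\gamma)=\frac12+h\{\min(4a^2,1)\}$ is less than $\beta$ exactly when $a^2<\rho(\beta)$.

For part (c), first let $r=\rho(\beta)$, so that $a^2<\frac12$. Since $h$ is strictly concave on $(a^2,\infty)$, the only maximizer without the constraint $u\le\gamma$ is $u=w=\min(2\beta-1,\frac12)$. This proves the first claim. Next let $r=2\rho(\beta)$. For $\gamma=0$ the maximum gives $B=\beta$ and is attained at $u=0$, $w=\min(4a^2,1)>a^2$. Since $h'(w)<\frac12=h'(0)$, every $\gamma>0$ gives a larger value. ∎

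For a given effect size, the required sample size is proportional to the boundary. When $s\le\max(\sqrt p,k^2)$, a second group of size $n$ is therefore as useful, to first order, as exact knowledge of its parameter. Much of the gain survives beyond this range. For $s=p^{3/4}$ and $k=p^{1/4}$, the boundary is $9/32$, compared with $1/2$ for invariant tests.

## 4. The role of non-nestedness

We now relate the boundary to the construction of Städler and Mukherjee (2017). We work in model M, where $l_1$-penalized screening is thresholding. Let

$$\hat I^{(g)}=\{j:|U^{(g)}_j|\ge t\},\qquad\hat I^{(12)}=\{j:|S_j|>t'\}.$$

Let $\mathcal C_0(r)\subset\mathcal C(r)$ be the class in which at least $k$ coordinates vanish in one group and have magnitude exactly $(2r\log p/n)^{1/2}$ in the other. By theorem 1, part (ii), the lower bound of corollary 1, part (a), holds for $\mathcal C_0(r)$ as well.

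**Proposition 2.** Assume (A1) and (A2), and let $r>\rho(\beta,\gamma)$. There are thresholds $t,t'$ for which test (2), applied to the single set

$$J=(\hat I^{(1)}\cup\hat I^{(2)})\setminus\hat I^{(12)},$$

has power tending to 1 uniformly over $\mathcal C_0(r)$.

*Proof.* Put $a=\sqrt{r/2}$. By the derivation of equation (5), there is a maximizer $(x,y)$ in formula (4) with $x\le y$. Let $\tilde x=\max(x,a)$ and $\tilde y=\max(y,a)$, and take $t'=\tilde x\lambda$ and $t=(\tilde x+\tilde y)\lambda/\sqrt2$. Since $\max_g|U_j^{(g)}|=(|S_j|+|D_j|)/\sqrt2$,

$$J=\{j:|S_j|\le\tilde x\lambda,\ |S_j|+|D_j|\ge(\tilde x+\tilde y)\lambda\}.$$

A coordinate with $|\sigma_j|=|\delta_j|=a\lambda$ enters $J$ near its corner with probability at least $p^{-(x-a)_+^2-(y-a)_+^2+o(1)}$. Moreover, since $\tilde x\le\tilde y$, membership of $J$ implies $|D_j|\ge y\lambda$ and $S_j^2+D_j^2\ge(x^2+y^2)\lambda^2$. These facts give the counts (8) in Appendix A, and the proof concludes as it does there. ∎

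The restricted likelihood ratio uses the three sets differently. Split each group in half, with $n$ even. Obtain the sets by thresholding the two individual $z$-scores and the pooled $z$-score of the first half at a common level $t_p\ge0$. With second-half $z$-scores $z_j^{(g)}$, the statistic is

$$\mathrm{LR}=\sum_{j\in\hat I^{(1)}}(z_j^{(1)})^2+\sum_{j\in\hat I^{(2)}}(z_j^{(2)})^2-\frac12\sum_{j\in\hat I^{(12)}}(z_j^{(1)}+z_j^{(2)})^2.$$

It is compared with the upper $\alpha$-quantile of $\sum_lw_l\chi^2_{1,l}$, where the $w_l$ are the eigenvalues of this quadratic form.

**Proposition 3.** Assume (A1). For every $r<\infty$ and every deterministic sequence $t_p$, the smallest power of this test over $\mathcal C_0(r)$ is at most $\alpha+o(1)$.

*Proof.* Each selected coordinate contributes a $2\times2$ block with eigenvalues in $[-1,1]$ and squared Frobenius norm 1 or 2. Thus $\tau^2=\sum_lw_l^2$ is within a factor 2 of the number of selected coordinates. Put $\nu=p\{1-\Phi(t_p)\}$. Passing to subsequences leaves two cases.

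Suppose that $\nu\ge k^2\log^3p$. Take $k$ differences and no other signal, and couple the data with the zero null by using the same noise. The coupling changes $\mathrm{LR}$ by $O_P(k\log p)$, and it changes $\sum_l w_l$ and $\tau^2$ by $O(k)$. Since $\tau^2\ge\nu\{1-o_P(1)\}$, Lindeberg's theorem shows that the power tends to $\alpha$.

Suppose instead that $\nu<k^2\log^3p$, which forces $t_p\to\infty$. Add $s-k$ shared coordinates whose individual $z$-scores have mean $0.8t_p$. As $0.8\sqrt2>1$, each lies in $\hat I^{(12)}$ alone with probability tending to 1. Their contributions to $\mathrm{LR}$ are independent, with mean $-\{1.28+o(1)\}t_p^2$ and variance $O(t_p^4)$. They contribute $O(s)$ to $\sum_l w_l$. All other coordinates contribute $O_P(k\log^{3/2}p)=o_P(s)$ to $\mathrm{LR}-\sum_l w_l$. Hence

$$\mathrm{LR}-\sum_lw_l=-\{1.28+o_P(1)\}\,s\,t_p^2 .$$

By Chebyshev's inequality the critical value is $\sum_lw_l+O(\tau)$, and $\tau=o_P(s)$. The power therefore tends to 0. ∎

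In the second case the shared signals violate the screening assumption of Städler and Mukherjee (2017). Only the pooled screen finds them, so the joint model wins the comparison even though the groups differ. Proposition 3 does not cover thresholds chosen by cross-validation.

## 5. Discussion

Sparsity of the individual parameters carries information about their difference, and it can be used without putting the level of the test at risk. For differences that preserve sign, the gain is at most a factor 2 in sample size, and Table 1 shows how it decreases as shared structure accumulates. The constant matters for the design of the test. Screening on only half of the data would double the signal strength required in our power analysis, which is why the pilot and testing parts are small.

The results are first-order asymptotics, and we have not studied finite sample power. They assume Gaussian models, known noise variance and equal group sizes. The condition $k\log p=o(\sqrt n)$ is used only for the lower bound in regression. A condition of this kind also appears in the one-sample theory with known variance (Ingster *et al.*, 2010).

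We have not treated Gaussian graphical models. There $p$ counts possible edges, so $s\le\sqrt p$ corresponds to bounded average degree. We conjecture that such networks permit the full gain.

## Appendix A: Proof of theorem 1, part (i)

It suffices to consider an arbitrary sequence of alternatives in $\Theta(a,b)$. In model R we use the following standard bounds. When $s\log p=o(m)$ and the tuning parameters are sufficiently large multiples of $(\log p/m)^{1/2}$,

$$\|\hat\theta^{(g)}-\theta^{(g)}\|^2=O_P\Big(\frac{s\log p}{m}\Big),\qquad\|\hat\Omega-\Omega\|_{\mathrm{op}}^2=O_P\Big(\frac{\log p}{m}\Big).\tag{6}$$

The first follows from Bickel *et al.* (2009) and Raskutti *et al.* (2010), and the second from Cai *et al.* (2011). Almost surely, each lasso estimate has at most $m$ non-zero entries.

### A.1. The testing stage

**Lemma 1.** Given the pilot and screening data, let $V_i$ have mean $\mu$ and a covariance matrix of operator norm at most $c$. Put $\Lambda=m\|\mu_J\|^2/(c\sqrt{|J|})$. If $\Lambda/G\to\infty$ in probability, then $T_J/G\to\infty$ in probability.

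*Proof.* The numerator of $T_J$ has conditional mean $\binom m2\|\mu_J\|^2$ and variance at most $m^2c^2|J|+m^3c\|\mu_J\|^2$. Its variance divided by its squared mean is $O(\Lambda^{-2}+\Lambda^{-1})$. Also

$$E\{(H^J_{12})^2\}\le(c\sqrt{|J|}+\|\mu_J\|^2)^2 .$$

Thus $T_J$ is positive with probability tending to 1, and $1/T_J=O_P(1/\Lambda+1/m)$. Finally, $m/G\to\infty$. ∎

The critical value in test (2) is $O(G)$, so it is enough to find one set in $\mathcal J$ to which lemma 1 applies.

In model M we have $\mu=\Delta$ and $c=2$. In model R we have $\mu=\hat\Omega\Sigma\Delta$. For $u=\theta-\vartheta$, the covariance of $X(Y-X^{\mathrm T}\vartheta)$ is $(1+u^{\mathrm T}\Sigma u)\Sigma+\Sigma uu^{\mathrm T}\Sigma$. Bounds (6) therefore give

$$c=O_P(1+\|\Delta\|^2),\qquad m\|\mu-\Delta\|^2=O_P(\|\Delta\|^2\log p).$$

Suppose that $\|\Delta\|\ge1$ in model R. The part of $\Delta$ outside $J_0$ has norm $o_P(1)$, and $|J_0|\le2m$. Thus $1/\Lambda=O_P(m^{-1/2})$ for $J=J_0$, and lemma 1 applies. Passing to subsequences, we may assume from now on that, in both models, $c=O_P(1)$ and $m\|\mu-\Delta\|^2=O_P(\log p)$.

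### A.2. The screening statistics

There are independent vectors $\xi^{(1)},\xi^{(2)}\sim N_p(0,\Omega)$ such that

$$\|U^{(g)}-\sqrt n\,\theta^{(g)}-\xi^{(g)}\|_\infty=o_P(\lambda).\tag{7}$$

In model M this is immediate, since $n'=n-2m$ satisfies $n'/n\to1$.

In model R, fix a group and condition on the pilot data. Put $u=\theta-\hat\theta$ and $w=1+u^{\mathrm T}\Sigma u$. Let $\mathbf X$ and $e$ be the design matrix and residual vector of the screening part. Given $e$, the rows of $\mathbf X$ are independent normal vectors with means $e_i\Sigma u/w$ and covariance $\Sigma-\Sigma uu^{\mathrm T}\Sigma/w$. Consequently,

$$\mathbf X^{\mathrm T}e=\frac{\|e\|^2}{w}\,\Sigma u+\|e\|(\zeta+R),$$

where $\zeta\sim N_p(0,\Sigma)$ is independent of the pilot data and $\|R\|=o_P(1)$. Since $\|e\|^2/w\sim\chi^2_{n'}$,

$$U-\sqrt n\,\theta=\sqrt n\,\big[\{1+O_P(n^{-1/2})\}\hat\Omega\Sigma-I\big]u+\{1+o_P(1)\}\hat\Omega(\zeta+R).$$

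The first term has norm $O_P(\lambda\sqrt G\,\|u\|)$. This is $o_P(\lambda)$ because $G^2s\log p/n\to0$. A Gaussian maximal inequality gives $\|(\hat\Omega-\Omega)\zeta\|_\infty=o_P(\lambda)$ and $\|\Omega\zeta\|_\infty=O_P(\lambda)$. This proves equation (7), with $\xi=\Omega\zeta$.

Put $\xi_j^\pm=(\xi_j^{(1)}\pm\xi_j^{(2)})/(2\Omega_{jj})^{1/2}$. Each pair $(\xi_j^+,\xi_j^-)$ is standard bivariate normal. Uniformly in $j$,

$$(S_j,D_j)=\{1+o_P(1)\}\,(\sigma_j+\xi_j^+,\ \delta_j+\xi_j^-)+o_P(\lambda).$$

### A.3. Counting the selected coordinates

Let $(x,y)$ attain the maximum in formula (4), and put

$$E_1=1-\beta-(x-a)_+^2-(y-b)_+^2,\qquad E_0=1-x^2-y^2\ge0 .$$

The hypothesis $\beta<B(a,b,\gamma)$ says that $E_1>E_0/2$. Let $J$ be the set at a grid point nearest to $(x,y)$, and fix a small $\epsilon>0$. Let $N_1$ count the members of $J$ with $|\delta_j|\ge\epsilon\lambda$, and let $N_0$ count its other members. We claim that, with probability tending to 1,

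$$N_1\ge p^{E_1-O(\epsilon)},\qquad N_0\le p^{E_0+O(\epsilon)}.\tag{8}$$

Among the coordinates satisfying condition (3), a greedy choice gives at least $k/C_0$ on which $\Omega$ is diagonal. Their noise pairs are independent. Outside one event of vanishing probability, such a coordinate is counted in $N_1$ whenever

$$\operatorname{sign}(\sigma_j)\,\xi_j^+\ge(x-a+\epsilon)\lambda,\qquad\operatorname{sign}(\delta_j)\,\xi_j^-\ge(y-b+\epsilon)\lambda,$$

where $\operatorname{sign}(0)=1$. The number of coordinates satisfying these inequalities is binomial, with mean at least $p^{E_1-O(\epsilon)}\to\infty$. This gives the first bound.

Likewise, an inactive coordinate counted in $N_0$ must have $|\xi_j^+|\ge(x-\epsilon)\lambda$ and $|\xi_j^-|\ge(y-\epsilon)\lambda$. An active coordinate counted in $N_0$ must have $|\xi_j^-|\ge(y-2\epsilon)\lambda$. The expected numbers of such coordinates are at most $p^{1-x^2-y^2+O(\epsilon)}$ and $p^{1-\gamma-y^2+O(\epsilon)}$ respectively. Since $x^2\le\gamma$, Markov's inequality gives the second bound.

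For large $p$,

$$m\|\Delta_J\|^2\ge\frac{2m}{C_0n}\,\epsilon^2\lambda^2N_1\ge N_1 .$$

The error $m\|\mu-\Delta\|^2=O_P(\log p)$ is negligible in comparison. Hence $1/\Lambda=O_P\{(N_0+N_1)^{1/2}/N_1\}$. For small $\epsilon$, the counts (8) bound this by a negative power of $p$, and lemma 1 completes the proof. ∎

## Appendix B: Proof of theorem 1, part (ii)

We construct an auxiliary experiment in which every shared coefficient is disclosed. A differing coordinate with a large pooled score is given a false label, which presents it as shared. We show that the hypotheses cannot be distinguished in this experiment, and that the actual data can be simulated from it.

### B.1. Reduction to $\Omega=I$

In model R, choose a set $I_*$ of $\lfloor p/C_0\rfloor$ coordinates on which $\Omega$ is diagonal. Restrict attention to parameters

$$\theta^{(g)}=\sum_{j\in I_*}c_j^{(g)}\,\Omega_{\cdot j}/\sqrt{\Omega_{jj}} .$$

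Then $X^{\mathrm T}\theta^{(g)}=\sum_jc_j^{(g)}\tilde X_j$, where the variables $\tilde X_j=(\Omega X)_j/\sqrt{\Omega_{jj}}$ are independent and standard normal. The pair $(Y,\tilde X)$ is sufficient. Also $\theta_j^{(g)}/\sqrt{\Omega_{jj}}=c_j^{(g)}$ on $I_*$, and passing from $c$ to $\theta$ enlarges supports by at most a factor $C_0$. Dividing $p$ and $s$ by $C_0$ leaves $\beta$ and $\gamma$ unchanged. We may therefore assume that $\Omega=I$.

### B.2. The labelled experiment

By continuity there is a constant $v\in(0,1)$ such that

$$\beta>B':=B(a',b',\gamma),\qquad a'=a/\sqrt v,\quad b'=b/\sqrt v .$$

Put $\ell=\sqrt v\,\lambda$, $L=(a'+1)\ell+1$, $\epsilon_0=s/(2p)$ and $\epsilon_1=2k/p$. We define two laws for a label $t\in\mathbb R$ and a residual $z\in\mathbb R^2$.

* Under $f_0$, the label is uniform on $(0,L)$ with probability $\epsilon_0$, and is 0 otherwise. Independently, $z\sim N_2(0,vI)$.
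* Under $f_1$, draw $W\sim N_2\{(a\lambda,b\lambda),vI\}$. If $\sqrt\gamma\,\ell\le W_1\le L-1$, let $t$ be uniform on $(W_1,W_1+1)$. Otherwise let $t=0$. In both cases put $z=W-(t,0)$.

**Lemma 2.** The total variation distance between $f_0^{\otimes p}$ and $\{(1-\epsilon_1)f_0+\epsilon_1f_1\}^{\otimes p}$ tends to 0.

*Proof.* The squared Hellinger distance between single factors is at most

$$\int\min\Big\{\epsilon_1|f_1-f_0|,\ \epsilon_1^2\frac{(f_1-f_0)^2}{f_0}\Big\}\le\epsilon_1^2+\epsilon_1E_{f_1}\min\Big(1,\frac{\epsilon_1f_1}{f_0}\Big).\tag{9}$$

It suffices to show that this is $o(1/p)$. The first term is $o(1/p)$ because $\beta>\frac12$.

Write $W=\ell(x,y)$ and $q=(x-a')^2+(y-b')^2$. The density of $(x,y)$ is $\pi^{-1}(\log p)\,p^{-q}$. The event $q>1$ has probability $1/p$, so it contributes at most $\epsilon_1/p$.

On the event $q\le1$, put $\omega(x)=x^2$ for $x<\sqrt\gamma$ and $\omega(x)=\gamma$ otherwise. Then, uniformly,

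$$f_1/f_0\le p^{\,\omega(x)+y^2-q+o(1)} .$$

For $t=0$ this is a ratio of normal densities, up to the factor $1/(1-\epsilon_0)\le2$. For $t\ne0$ it follows from $|z_1|\le1$ and $\epsilon_0/L=p^{-\gamma+o(1)}$.

Next we show that

$$M(x,y):=\min\Big\{1,\frac{1+\omega(x)+y^2}{2}\Big\}-q\le B' .$$

Replacing a negative $x$ or $y$ by 0 does not decrease $M$, so we may assume that $x,y\ge0$. Bound $q$ below by $(x-a')_+^2+(y-b')_+^2$. Replace $x$ by $\min(x,\sqrt\gamma)$ and then, if necessary, shrink $(x,y)$ radially onto the unit circle. These operations preserve the minimum and do not increase the lower bound for $q$. The resulting point is feasible in formula (4), which proves the inequality.

After multiplication by $p$, the contribution of $q\le1$ to expression (9) is an integral over a unit disc. Its integrand is at most $p$ raised to the power

$$\min\{1-\beta-q,\ 1-2\beta+\omega(x)+y^2-2q\}+o(1).$$

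Either the first entry equals $M-\beta$, or the second equals $2(M-\beta)$. The exponent is therefore at most $B'-\beta+o(1)$, which is negative. ∎

Under the mixture in lemma 2, let $K$ be the set of coordinates drawn from $f_1$. Under $f_0^{\otimes p}$, put $K=\emptyset$. Define random parameters by

$$(\sigma_j,\delta_j)=(t_j,0)\quad(j\notin K),\qquad(\sigma_j,\delta_j)=(a\lambda,b\lambda)\quad(j\in K).\tag{10}$$

Under the mixture, $k\le|K|\le3k$ with probability tending to 1. Since $k=o(s)$, the two resulting priors give probability $1-o(1)$ to $\Theta_0$ and to the stated class of alternatives respectively.

It remains to find one randomized map that takes the labels and residuals to the data under both priors, up to $o(1)$ in total variation. The map must not use $K$. Put

$$\theta^\circ_j=\frac{t_j}{\sqrt{2n}},\qquad z_j^{(1)}=\frac{z_{j1}+z_{j2}}{\sqrt2},\qquad z_j^{(2)}=\frac{z_{j1}-z_{j2}}{\sqrt2}.$$

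Given the parameters (10), the vectors $\sqrt n\,\theta^\circ+z^{(g)}$, $g=1,2$, are independent and distributed as $N_p(\sqrt n\,\theta^{(g)},vI)$. Adding independent $N_p\{0,(1-v)I\}$ noise produces the sufficient statistics of model M exactly. This proves the result for that model.

### B.3. Transfer to regression

For $z\in\mathbb R^d$, define two laws of $(\mathbf X,e)\in\mathbb R^{n\times d}\times\mathbb R^n$.

* Under $P_z$, draw independently $e\sim N_n(0,I)$, $u\sim N_d\{z,(1-v)I\}$ and a standard normal matrix $\mathbf X_0$. With $\bar e=e/\|e\|$, put $\mathbf X=(I-\bar e\bar e^{\mathrm T})\mathbf X_0+\bar eu^{\mathrm T}$.
* Under $Q_z$, the matrix $\mathbf X$ is standard normal. On the event $\mathcal E=\{v\|\mathbf X\|_{\mathrm{op}}^2<n\}$, draw $e\sim N_n(\mathbf Xz/\sqrt n,\ I-v\mathbf X\mathbf X^{\mathrm T}/n)$. Off this event, draw $e\sim N_n(0,I)$.

**Lemma 3.** If $\eta:=(d+\|z\|^2)/\sqrt n\to0$, the total variation distance between $P_z$ and $Q_z$ tends to 0.

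*Proof.* If $z$ is drawn from $N_d(0,vI)$, both constructions make $(\mathbf X,e)$ standard normal. By Bayes's formula, $\mathrm dQ_z/\mathrm dP_z$ is therefore the ratio of the two posterior densities at $z$.

Write $u=\mathbf X^{\mathrm T}\bar e$, $\chi=\|e\|/\sqrt n$, $\Gamma=\mathbf X^{\mathrm T}\mathbf X/n-I$ and $c=v/(1-v)$. The posterior for $P$ is $N_d\{vu,\ v(1-v)I\}$. On $\mathcal E$, the posterior for $Q$ is $N_d\{v\chi u,\ v(1-v)(I-c\Gamma)\}$. With $h=z-v\chi u$, we obtain on $\mathcal E$

$$\log\frac{\mathrm dQ_z}{\mathrm dP_z}=-\frac12\log\det(I-c\Gamma)-\frac{h^{\mathrm T}(I-c\Gamma)^{-1}h-\|z-vu\|^2}{2v(1-v)} .\tag{11}$$

Under $P_z$, the matrix $\mathbf X^{\mathrm T}\mathbf X-uu^{\mathrm T}$ is standard Wishart with $n-1$ degrees of freedom and is independent of $(u,\chi)$. Moreover, $\chi-1=O_P(n^{-1/2})$, and $\|u\|^2$ and $\|h\|^2$ are $O_P(\eta\sqrt n)$. Wishart second moments, computed conditionally on $(u,\chi)$, show that each of

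$$\operatorname{tr}\Gamma,\qquad\|\Gamma\|_{\mathrm F},\qquad h^{\mathrm T}\Gamma h,\qquad\|\Gamma h\|$$

is $O_P(\eta)$. The same order holds for $\|h\|^2-\|z-vu\|^2$. In particular, $P_z(\mathcal E)\to1$. Now

$$\log\det(I-c\Gamma)=-c\operatorname{tr}\Gamma+O_P(\|\Gamma\|_{\mathrm F}^2),\qquad(I-c\Gamma)^{-1}=I+c\Gamma+c^2\Gamma(I-c\Gamma)^{-1}\Gamma .$$

Hence expression (11) tends to 0 in $P_z$-probability. The total variation distance equals $E_{P_z}(1-\mathrm dQ_z/\mathrm dP_z)_+$, which tends to 0 by bounded convergence. ∎

The map for model R is as follows. Independently for each group, draw $(\mathbf X,e)$ from $P_{z^{(g)}}$ with $d=p$. Output $\mathbf X$ and $\mathbf Y=\mathbf X\theta^\circ+e$.

Under $f_0^{\otimes p}$, the vectors $z^{(g)}$ are independent $N_p(0,vI)$ vectors, independent of the labels. The output therefore has exactly the law of model R under the null prior.

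Under the mixture, condition on $K$, on all labels and on the residuals in $K$. The columns of $\mathbf X$ outside $K$ are standard normal and independent of $(\mathbf X_K,e)$. The latter has law $P_{z_K^{(g)}}$. By assumption (A2),

$$|K|+\|z_K^{(g)}\|^2=O_P(k\log p)=o_P(\sqrt n).$$

Lemma 3 thus allows us to replace this law by $Q_{z_K^{(g)}}$ in both groups, at a cost of $o(1)$ in total variation. After the replacement, $\mathbf X$ is standard normal and independent of the conditioning variables. On $\mathcal E$, whose probability tends to 1,

$$\mathbf Y=\mathbf X_{K^c}\theta^\circ_{K^c}+\mathbf X_K\big(\theta^\circ_K+z_K^{(g)}/\sqrt n\big)+e',\qquad e'\mid\mathbf X\sim N_n(0,\ I-v\mathbf X_K\mathbf X_K^{\mathrm T}/n).$$

Now integrate out the labels and residuals in $K$. The vector $\theta^\circ_K+z_K^{(g)}/\sqrt n$ is distributed as $N(\theta_K^{(g)},vI/n)$, independently in the two groups. Hence $\mathbf Y\mid\mathbf X\sim N_n(\mathbf X\theta^{(g)},I)$, which is model R under the alternative prior.

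A randomized map cannot increase total variation distance. By lemma 2, the distance between the laws of the data under the two priors therefore tends to 0, and every test has risk at least $1-o(1)$. ∎
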